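# Noisy Periodicity in Hamming Distance and the Arithmetic Kakeya Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the space needed to find the shortest approximate period of a length-$n$ signal. Crouch and McGregor gave a polylogarithmic linear sketch for the $\ell_2$ distance and periods dividing $n$. They related this distance to the Hamming distance within a factor 2, and asked about signals that end in a partial repetition. We show that for the Hamming distance with partial repetitions, the answer is governed by the arithmetic Kakeya exponent $\kappa$, which exceeds $0.596$ and is conjectured to be 1. For every $\gamma>0$ there is a constant $\varphi>0$ such that any $R$-pass, $S$-bit algorithm with additive error $\varphi n$ has $RS=\Omega(n^{\kappa-\gamma})$, even for binary signals that arrive in order. For every constant $\varphi>0$ and polynomial-size alphabet, a one-pass linear sketch of $n^{\kappa+o(1)}$ bits suffices. The arithmetic Kakeya conjecture is therefore equivalent to a streaming lower bound. The lower bound extends to every $\ell_s$ distance with $1\le s<\infty$ other than $\ell_2$. We also show that the factor 2 is optimal for linear sketches of binary signals. For constant $\varphi$ it is attainable with polylogarithmic size, while any smaller factor requires $\Omega(\sqrt n)$ bits once $\varphi$ is a small enough constant.

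## 1 Introduction

We study how much memory it takes to recognize a periodic trend that has been corrupted by errors. A signal $\mathbf a\in\Sigma^n$ is *$p$-periodic* if $a_y=a_{y+p}$ whenever both entries exist. The period need not divide $n$, so the last repetition may be partial. For $1\le p\le n$, the normalized Hamming distance to $p$-periodicity is

$$H_p(\mathbf a)=\frac1n\min\big\{\,|\{y:a_y\ne b_y\}| \;:\; \mathbf b\text{ is }p\text{-periodic}\big\}.$$

Crouch and McGregor [2] defined the period of a noisy signal through a gap guarantee, and we use the same type of definition. Let $\alpha\ge1$ and $\varphi>0$. In the *$(\alpha,\varphi)$-period problem* we are given a threshold $\epsilon\ge0$ and must output, with probability at least $2/3$, a value $p$ such that

$$H_p(\mathbf a)\le\alpha\epsilon+\varphi\qquad\text{and}\qquad H_q(\mathbf a)>\epsilon\ \text{ for all } q<p. \tag{1}$$

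A valid answer exists because $H_n=0$.

The signal is presented as a stream. In the *time-series* model its entries arrive in order. In the *permutation* model they arrive in any order. In the *turnstile* model they are determined by increments and decrements. A *linear sketch* stores a random linear image of the signal, so it works in all three models and can be merged across machines.

For the $\ell_2$ distance and periods dividing $n$, the noisy period can be found with a sketch of size $\operatorname{poly}(\varphi^{-1},\log n)$ [2, Theorem 3]. The same paper shows that the $\ell_2$ distance to periodicity of an encoded signal determines the Hamming distance to within a factor 2 [2, Lemma 1], and it closes by asking for an extension to partial repetitions. We determine how far these results can be taken together.

### 1.1 Our Results and Related Work

Let $K_r(n)$ be the size of the smallest set of integers that contains an $r$-term arithmetic progression with each common difference $0,1,\dots,n-1$. Put

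$$\kappa_r=\lim_{n\to\infty}\frac{\log K_r(n)}{\log n},\qquad \kappa=\lim_{r\to\infty}\kappa_r .$$

The arithmetic Kakeya conjecture of Katz and Tao [9], in the formulation of Green and Ruzsa [8], states that $\kappa=1$. It implies the Kakeya conjecture for upper Minkowski dimension in every dimension. It is known that $\kappa>0.596$.

Our main result is that the space complexity of the $(1,\varphi)$-period problem, for small $\varphi$ and $n\ge\varphi^{-3}$, lies between

$$K_{\lfloor(32\varphi)^{-2/3}\rfloor}(n)\qquad\text{and}\qquad K_{\lfloor\varphi^{-5}\rfloor}(n),$$

up to factors of $\operatorname{poly}(\varphi^{-1},\log n)$. The lower bound (Theorem 1) holds for arbitrary algorithms on binary time series, and $R$ passes reduce it by a factor of at most $R$. The upper bound (Theorem 2) is a one-pass linear sketch. As $\varphi\to0$ the two exponents meet at $\kappa$. In particular, some constant $\varphi$ unconditionally requires $\Omega(n^{0.596})$ bits for any constant number of passes.

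Next we show that the choice of the $\ell_2$ distance in [2] is forced if partial repetitions are allowed. On $\pm1$ signals, the lower bound with exponent approaching $\kappa$ holds for every $\ell_s$ with $s\in[1,\infty)\setminus\{2\}$ (Theorem 3). For $s=2$ the problem still has a polylogarithmic sketch (Theorem 4).

Finally we consider multiplicative error. The $(2,\varphi)$-period problem on binary signals has a linear sketch of size $\operatorname{poly}(\varphi^{-1},\log n)$. This is a direct extension of the Fourier sampling method of [2]. For every $\alpha<2$, however, some constant $\varphi$ forces every linear sketch to have $\Omega(\sqrt n)$ bits (Theorem 5).

To our knowledge, no space lower bound beyond polylogarithmic was known for (1) with constant $\varphi$. Ergün, Jowhari and Saglam [6] estimate $H_p$ for a single given $p$. They also prove a linear one-pass lower bound for the exact period, when that period may exceed $n/2$. Later work [4, 5] treats $k$-mismatch periods, which compare the signal with one shift of itself. The lower bounds in these papers concern exact thresholds, and two passes with $\operatorname{poly}(k,\log n)$ space suffice there [5]. In the query model, $\sqrt n\operatorname{polylog}n$ samples distinguish exactly periodic signals from those far from periodic [7]; see [10] for query lower bounds. Both of our main bounds also hold for queries, so tolerating noise is polynomially harder in that model.

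Our hard instance is in the spirit of Boolean hidden hypermatching [15], with the random hypermatching replaced by a family of parallel progressions. Lemma 1 uses the random translation step of [8, Proposition 2.1]. Arithmetic Kakeya sets have recently also been applied to linear hashing [1] and to Szemerédi's theorem with random differences [3].

**Notation.** We write $[n]=\{0,\dots,n-1\}$. Total variation distance is denoted by $\mathrm{TV}$. For a random sign vector $Y$, $\mathrm{KL}(Y)$ is its relative entropy with respect to the uniform distribution. Entropies are in nats. Binary signals have alphabet $\{\pm1\}$. Throughout, $\varphi_0>0$ is a sufficiently small absolute constant.

**Precision and model.** In the upper bounds, symbols and intermediate values are integers of magnitude $\operatorname{poly}(n)$, and $1/\varphi\le\operatorname{poly}(n)$. We do not optimize running time. The lower bounds allow non-uniform algorithms with free access to a random string.

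## 2 Kakeya Preliminaries and Distance Functions

This section collects the facts we need about $K_r$, and then expresses distances to periodicity in terms of residue classes.

### 2.1 Arithmetic Kakeya Sets

The function $K_r(N)$ is nondecreasing in $r$ and $N$, and $K_r(N)\le rN$. If $A$ serves the differences in $[M]$ and $B$ serves those in $[N]$, then $\{a+Mb:a\in A,\ b\in B\}$ serves those in $[MN]$. Hence

$$K_r(MN)\le K_r(M)K_r(N). \tag{2}$$

It follows that the limit $\kappa_r$ exists and that $K_r(N)\ge N^{\kappa_r}$. We quote two bounds.

**Proposition 1.**

1. $\kappa\ge1/1.67513\ldots>0.596$. *(Katz and Tao [9]; the translation to progressions is in [8, Sect. 2].)*
2. $\kappa_r\le1-c/\log\log r$ *for large $r$, where $c>0$ is absolute. (Green and Ruzsa [8, Theorem 1.2].)*

Our lower bound will produce a fractional Kakeya set. The next lemma rounds it. For finitely supported $w_0,\dots,w_{r-1}:\mathbb Z\to[0,1]$, define

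$$\Lambda(t)=\sum_{x\in\mathbb Z}\ \prod_{i\in[r]}w_i(x-it). \tag{3}$$

**Lemma 1.** *Let $T\ge2$, let $W=\sum_{i,y}w_i(y)$, and suppose that $\theta=\mathbb E_{t\in[T]}\min\{1,\Lambda(t)\}$ is positive. Then $K_r(T)\le\lceil4\theta^{-1}\ln T\rceil W+r$.*

*Proof.* Form $Q_i$ by including each $y$ with probability $w_i(y)$, all choices being independent. Choose $u$ uniformly from $\{-T+1,\dots,T-1\}$ and let $Q=\bigcup_i(Q_i-iu)$. Then $\mathbb E|Q|\le W$.

For fixed $t$, the events "$x-it\in Q_i$ for all $i$" are independent as $x$ varies. At least one of them occurs with probability at least $1-e^{-\Lambda(t)}\ge\frac12\min\{1,\Lambda(t)\}$. In that case $Q$ contains the points $x-i(t+u)$ for $i\in[r]$. Fix $q\in[T]$ and sum over the disjoint events $u=q-t$, $t\in[T]$. We find that $Q$ contains a progression with difference $q$ with probability at least $\theta/4$.

The union of $\lceil4\theta^{-1}\ln T\rceil$ independent copies of $Q$ therefore misses at most one difference in expectation. Add $r$ points for each missed difference and take expectations. ∎

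### 2.2 Distance Functions

Let $h(c)\in\{0,1\}^\Sigma$ be the indicator vector of the symbol $c$. Let $\pi_p(y)$ be the average of $h(a_{y'})$ over all $y'\in[n]$ with $y'\equiv y\pmod p$. The closest $p$-periodic signal uses the most frequent symbol of each residue class. So, with $y$ uniform in $[n]$,

$$H_p=1-\mathbb E_y\|\pi_p(y)\|_\infty .$$

The normalized squared $\ell_2$ distance of the encoded signal $h(\mathbf a)$ from $p$-periodicity is

$$G_p=1-\mathbb E_y\|\pi_p(y)\|_2^2 .$$

Every probability vector satisfies $\|\pi\|_\infty^2\le\|\pi\|_2^2\le\|\pi\|_\infty$. This gives [2, Lemma 1]:

$$H_p\le G_p\le 2H_p. \tag{4}$$

We need two facts about random signals. First, changing one symbol changes $H_q$ by at most $1/n$. If the positions are partitioned into independent groups of size at most $d$, McDiarmid's inequality and a union bound give

$$\Pr\big[\,|H_q-\mathbb EH_q|\ge\varphi\text{ for some }q\,\big]\le2n\exp(-2\varphi^2n/d). \tag{5}$$

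Second, let $\beta_m$ be the expected fraction of $m$ uniform signs that are in the minority (one half in case of a tie). The fraction of $+1$'s among $m+1$ signs is the average of the leave-one-out fractions, and $\min\{f,1-f\}$ is concave in $f$. Hence $\beta_m$ is nondecreasing. It tends to $1/2$.

## 3 Noisy Periodicity with Additive Error

### 3.1 Detecting a Hidden Parity

We begin with a communication problem in which $2r$ players must detect a parity constraint along progressions of unknown difference. The main observation is that the coordinatewise product of independent shifted strings is nearly uniform, unless their predictable coordinates line up.

**Lemma 2.** *Let $Y_0,\dots,Y_{r-1}\in\{\pm1\}^N$ be independent random vectors. For $y\in[N]$ put*

$$w_i(y)=\mathbb E\Big[\ \mathbb E\big[Y_i(y)\mid Y_i(0),\dots,Y_i(y-1)\big]^2\ \Big],$$

*and put $w_i(y)=0$ otherwise. Then $\sum_yw_i(y)\le2\,\mathrm{KL}(Y_i)$. Moreover, suppose $x-it\in[N]$ for all $x\in X$ and $i\in[r]$. Then $Z=\big(\prod_iY_i(x-it)\big)_{x\in X}$ is within total variation distance $\min\{1,\Lambda(t)\}^{1/2}$ of uniform.*

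*Proof.* A sign with mean $b$ has relative entropy between $b^2/2$ and $b^2$. The first claim follows from the chain rule.

For the second, let $\mathcal F_x$ be generated by all $Y_i(y)$ with $y<x-it$. It determines the coordinates of $Z$ that precede $x$. The chain rule and Jensen's inequality give

$$\mathrm{KL}(Z)\le\sum_{x\in X}\mathbb E\big[\mathbb E[Z(x)\mid\mathcal F_x]^2\big].$$

Since the $Y_i$ are independent, the summand equals $\prod_iw_i(x-it)$. Thus $\mathrm{KL}(Z)\le\Lambda(t)$, and Pinsker's inequality finishes the proof. ∎

Now let player $i\in[2r]$ hold $Y_i\in\{\pm1\}^N$. Fix $T\ge2$, a sign $\sigma$, and a set $X$ such that $x-it\in[N]$ for all $x\in X$, $i\in[2r]$ and $t\in[T]$. Let $\mathcal U$ be the uniform distribution on inputs. Let $\mathcal U_t$ be $\mathcal U$ conditioned on

$$\prod_{i\in[2r]}Y_i(x-it)=\sigma\quad\text{for all }x\in X.$$

The players have public coins and write on a shared blackboard, in any number of rounds.

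**Lemma 3.** *Suppose a protocol communicates at most $C$ bits, and its acceptance probabilities under $\mathcal U$ and under $\mathcal U_t$, with $t$ uniform in $[T]$, differ by at least $1/4$. Then $K_r(T)=O((C+r)\log T)$.*

*Proof.* Fix the coins so that the advantage is preserved, and pad all transcripts to $C$ bits. Write $\mathcal U(\tau)$ and $\mathcal U_t(\tau)$ for the probabilities of a transcript $\tau$.

The inputs that produce $\tau$ form a product set. So under $\mathcal U$ conditioned on $\tau$, the $Y_i$ are independent and $\sum_i\mathrm{KL}(Y_i)=\ln(1/\mathcal U(\tau))$. Call $\tau$ *typical* if $\mathcal U(\tau)\ge2^{-C-5}$. The other transcripts have total probability at most $1/32$ under $\mathcal U$.

Split the players into two halves and define, for $x\in X$,

$$Z(x)=\prod_{i<r}Y_i(x-it),\qquad Z'(x)=\sigma\prod_{i\ge r}Y_i(x-it).$$

Let $\psi$ and $\psi'$ be their densities, relative to the uniform distribution on $\{\pm1\}^X$, under $\mathcal U$ conditioned on $\tau$. The distribution $\mathcal U_t$ is $\mathcal U$ conditioned on $Z=Z'$, an event of probability $2^{-|X|}$. Since $Z$ and $Z'$ are independent given $\tau$,

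$$\frac{\mathcal U_t(\tau)}{\mathcal U(\tau)}=2^{|X|}\Pr[Z=Z'\mid\tau]=\mathbb E_z[\psi(z)\psi'(z)]\ \ge\ 1-\mathbb E_z(1-\psi(z))_+-\mathbb E_z(1-\psi'(z))_+ .$$

The two subtracted terms are the total variation distances of $Z$ and $Z'$ from uniform. Lemma 2 bounds each of them. For the second half, apply it to $Y_r,\dots,Y_{2r-1}$ and the set $X-rt$. The resulting weights depend on $\tau$ but not on $t$.

Let $\theta$ be the largest value of $\mathbb E_t\min\{1,\Lambda(t)\}$ over both halves and all typical transcripts. By concavity of the square root,

$$\frac14\le\mathbb E_t\sum_\tau\mathcal U(\tau)\Big(1-\frac{\mathcal U_t(\tau)}{\mathcal U(\tau)}\Big)_+\le\frac1{32}+2\sqrt\theta .$$

So $\theta>1/100$. The weights attaining $\theta$ come from a typical transcript, and by Lemma 2 their total mass is at most $2(C+5)$. Now apply Lemma 1. ∎

### 3.2 Lower Bound: Time-Series Model

**Layout.** All our hard instances use the following layout. Given $d\ge2$ and $\varphi\in(0,1)$, put

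$$N=\lfloor n/d\rfloor,\qquad T=\lfloor\varphi n/(2d^2)\rfloor,\qquad X=\{dT,\dots,N-T-1\},$$

and assume $T\ge2$. Cut the signal into blocks $Y_0,\dots,Y_{d-1}$ of length $N$, followed by fewer than $d$ trailing symbols. The candidate periods are $p_t=N-t$ for $t\in[T]$.

Fix $t$. For $x\in X$, *tuple $x$* consists of the positions $x+ip_t$ with $i\in[d]$. Its $i$th entry is $Y_i(x-it)$. The number of positions in no tuple is

$$n-d|X|\le d+d(d+1)T\le2d^2T\le\varphi n.$$

In particular $X$ is nonempty, so $N>3T$ and $p_t>N/2$. Since $X\subseteq[p_t]$, different tuples lie in different residue classes modulo $p_t$. If $m_x$ is the minority count of tuple $x$, then

$$\frac1n\sum_{x\in X}m_x\ \le\ H_{p_t}\ \le\ \frac1n\sum_{x\in X}m_x+\varphi. \tag{6}$$

**Parity affects the minority count.** Let $d=2r$ and let $\xi\in\{\pm1\}^d$ be uniform. Its minority count is $(d-|\sum_i\xi_i|)/2$. Averaging over the last sign gives

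$$\mathbb E\Big[\big|\textstyle\sum_{i<d}\xi_i\big|\prod_{i<d}\xi_i\Big]=\mathbb E\Big[\operatorname{sgn}\big(\textstyle\sum_{i<d-1}\xi_i\big)\prod_{i<d-1}\xi_i\Big]=2^{2-d}\displaystyle\sum_{j<r}(-1)^j\binom{d-1}j=\frac{(-1)^{r-1}}{4^{r-1}}\binom{2r-2}{r-1}.$$

The absolute value is at least $1/(2\sqrt r)$. Conditioning on $\prod_i\xi_i=\sigma$ multiplies the density by $1+\sigma\prod_i\xi_i$. For $\sigma=(-1)^{r-1}$, the conditional expectation of the minority fraction is therefore at most

$$\beta_d-\frac1{8r^{3/2}}. \tag{7}$$

**The reduction.** Let $\varphi\le\varphi_0$ and $n\ge\varphi^{-3}$. Put $r=\lfloor(32\varphi)^{-2/3}\rfloor$, $d=2r$ and $\epsilon=\beta_d-2\varphi$. Then (7) is at most $\beta_d-4\varphi$. Since $d\le\varphi^{-2/3}$, we have $T\ge2$ and $\varphi^2n/d\ge n^{1/9}$. So the probability in (5) is below $0.01$.

Draw the blocks from $\mathcal U$ or $\mathcal U_t$, and draw the trailing symbols uniformly from the public coins.

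- Under $\mathcal U$, every residue class modulo $q\le N$ has at least $d$ elements, so $\mathbb EH_q\ge\beta_d$. With probability at least $0.99$ we have $H_q>\epsilon+\varphi$ for all $q\le N$. Every valid answer then exceeds $N$.
- Under $\mathcal U_t$, the tuples are independent, and each is uniform subject to having parity $\sigma$. By (6) and (7), $\mathbb EH_{p_t}\le\beta_d-3\varphi$. With probability at least $0.99$ we have $H_{p_t}\le\epsilon$. Every valid answer is then at most $N$.

An algorithm for the $(1,\varphi)$-period problem thus distinguishes the two cases with advantage at least $1/3-0.02>1/4$. If it uses $R$ passes and $S$ bits, the players can simulate it with $dRS+1$ bits. Lemma 3 gives $K_r(T)=O(rRS\log n)$. By (2),

$$K_r(n)\le r\lceil n/T\rceil K_r(T)=O(r^4\varphi^{-1}RS\log n).$$

We have proved the following.

**Theorem 1.** *Let $\varphi\le\varphi_0$, $n\ge\varphi^{-3}$ and $r=\lfloor(32\varphi)^{-2/3}\rfloor$. Every $R$-pass, $S$-bit algorithm for the $(1,\varphi)$-period problem on binary time series satisfies*

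$$RS=\Omega\big(\varphi^4K_r(n)/\log n\big).$$

The same bound holds for the number of adaptive queries to $\mathbf a$, since a query costs the players one bit.

### 3.3 Upper Bound: Turnstile Model

The matching sketch stores the signal on random translates of a Kakeya set. Let $\varphi\le\varphi_0$, $z=\lceil\varphi^{-9/4}\rceil$ and $k=4z^2$. Then $2k+1\le\varphi^{-5}$.

**Long periods.** Take a set $A$ of size $K_{2k+1}(n)$ that contains, for each $q\in[n]$, a progression $\{c_q+jq:|j|\le k\}$. Choose $u\in[n]$ uniformly and store the entries of $\mathbf a$ at the positions $(A+u)\bmod n$.

Let $n/k\le q<n$. The position $y=(c_q+u)\bmod n$ is uniform in $[n]$. Every member of its residue class modulo $q$ has the form $y+jq$ with $|j|\le k$, and so it has been stored. We can therefore compute $1-\|\pi_q(y)\|_\infty$. This value lies in $[0,1]$ and has mean $H_q$.

Recall that $H_n=0$. By Hoeffding's inequality, $O(\varphi^{-2}\log n)$ independent translates estimate every $H_q$ with $q\ge n/k$ to within $\varphi/4$, with high probability.

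**Short periods.** If $p$ divides $q$ then $H_q\le H_p$. We show that some long multiple of $p$ nearly attains equality. Write $e(\vartheta)=\exp(2\pi\sqrt{-1}\,\vartheta)$. We use two classical results.

The first is the large sieve inequality [12]. For complex numbers $f_0,\dots,f_{L-1}$,

$$\sum_{b\le B}\ \sum_{\substack{j\in[b]\\ \gcd(j,b)=1}}\Big|\sum_{i\in[L]}f_i\,e(ij/b)\Big|^2\le(L+B^2)\sum_i|f_i|^2. \tag{8}$$

It extends to vectors $f_i$ by summing over coordinates.

The second counts the positive integers up to $V$ with no prime factor $\le z$. Uniformly for $V\ge z\ge2$, their number is

$$\frac{V\omega(\ln V/\ln z)-z}{\ln z}+O\Big(\frac V{\ln^2z}\Big),$$

where Buchstab's function $\omega$ takes values in $[1/2,1]$ [14, Ch. III.6]. Hence, for large $z$ and $V\ge4z$, at least $V/(5\ln z)$ such integers lie in $(V/4,V]$.

**Lemma 4.** *For every signal and every $p\le n$, there is a multiple $q$ of $p$ with $n/k\le q\le n$ and $H_q\ge H_p-\varphi/4$.*

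*Proof.* If $p\ge n/k$, take $q=p$. Otherwise $m=\lfloor n/p\rfloor\ge k$, and $V=m/z\ge4z$. Let $\mathcal V$ be the set of integers in $(V/4,V]$ with no prime factor $\le z$. Every $v\in\mathcal V$ satisfies $n/k\le n/(8z)\le vp\le n$.

Fix a residue class $\{x+ip:i\in[L]\}$, where $L\in\{m,m+1\}$. Put

$$f_i=h(a_{x+ip})-\pi_p(x),\qquad F(\vartheta)=\sum_if_i\,e(i\vartheta).$$

Then $F(0)=0$ and $\sum_i\|f_i\|_2^2\le L$. Modulo $vp$, the class splits into $v$ classes of size at least $L/(2v)$. By Parseval's identity,

$$\Delta_v:=\sum_{i\in[L]}\|\pi_{vp}(x+ip)-\pi_p(x)\|_2^2\le\frac{2v}L\sum_{u\in[v]}\Big\|\sum_{i\equiv u\ (\mathrm{mod}\ v)}f_i\Big\|_2^2=\frac2L\sum_{j=1}^{v-1}\|F(j/v)\|_2^2 .$$

In lowest terms, each fraction $j/v$ here has a denominator $b$ with $z<b\le V$. A given reduced fraction arises from at most $V/b$ values of $v$. Group the denominators into ranges $(B,2B]$ with $B=z,2z,4z,\ldots<V$, and apply (8) to each range:

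$$\sum_{v\in\mathcal V}\Delta_v\le\frac2L\sum_B\frac VB\,(L+4B^2)L\le2V\Big(\frac{2L}z+8V\Big)\le\frac{20VL}z .$$

Divide by $|\mathcal V|\ge V/(5\ln z)$ and sum over the residue classes modulo $p$. Some $v\in\mathcal V$ then satisfies

$$\mathbb E_y\|\pi_{vp}(y)-\pi_p(y)\|_2^2\le\frac{100\ln z}z\le(\varphi/4)^2 .$$

For this $v$ we have $H_p-H_{vp}\le\mathbb E_y\|\pi_{vp}(y)-\pi_p(y)\|_2\le\varphi/4$. ∎

Let $\hat H_p$ be the largest estimate obtained for a multiple of $p$ in $[n/k,n]$. With high probability, $|\hat H_p-H_p|\le\varphi/2$ for all $p$. The least $p$ with $\hat H_p\le\epsilon+\varphi/2$ then satisfies (1) with $\alpha=1$. Storing fixed coordinates is a linear operation, and the set $A\bmod n$ takes only $O(|A|\log n)$ bits to describe.

**Theorem 2.** *Let $\varphi\le\varphi_0$ and $r=\lfloor\varphi^{-5}\rfloor$. There is a linear sketch that stores $O(\varphi^{-2}K_r(n)\log n)$ non-adaptively chosen entries of the signal and, with high probability, estimates every $H_p$ to within $\varphi/2$. It solves the $(1,\varphi)$-period problem in one pass in the turnstile model.*

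Combining Theorems 1 and 2 with Proposition 1 identifies the limiting exponent.

**Corollary 1.** *For every $\gamma>0$ there is a constant $\varphi>0$ for which the $(1,\varphi)$-period problem requires $RS=\Omega(n^{\kappa-\gamma})$. For every fixed $\varphi\le\varphi_0$, the one-pass space complexity is at most $n^{\kappa+o(1)}$, and also at most $n^{1-\Omega(1/\log\log(1/\varphi))+o(1)}$. Hence the following statements are equivalent:*

1. *The arithmetic Kakeya conjecture holds.*
2. *For every $\gamma>0$ there is a $\varphi>0$ such that every one-pass algorithm for the $(1,\varphi)$-period problem on binary time series needs $\Omega(n^{1-\gamma})$ bits.*

### 3.4 Other Distance Functions

Fix $s\in[1,\infty)$. For $\mathbf a\in\{\pm1\}^n$, let $H^{(s)}_p$ be the minimum of $\|\mathbf a-\mathbf b\|_s^s/n$ over real $p$-periodic signals $\mathbf b$. A residue class in which a fraction $f$ of the entries are $+1$ costs

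$$g(f)=\min_{c\in[-1,1]}\big(f(1-c)^s+(1-f)(1+c)^s\big)$$

per position. The function $g$ is continuous and concave, and $g(f)=g(1-f)$. For $s=2$ we have $g(f)=4f(1-f)$, so $H_p^{(2)}=2G_p$.

We claim that $g$ is a polynomial for no other $s$. For $s=1$ it equals $2\min\{f,1-f\}$. For $s>1$, put $b=1/(s-1)$. Minimizing over $c$ gives

$$g(f)=2^sf(1-f)\big(f^b+(1-f)^b\big)^{-1/b}.$$

If $g$ is a polynomial, the substitution $f=u/(1+u)$ shows that $\rho(u)=(1+u^b)^{1/b}$ is a rational function on $u>0$. Then $u\rho'/\rho=u^b/(1+u^b)$ is rational, so $b$ is an integer. The polynomial $\rho^b=1+u^b$ has simple zeros, which forces $b=1$. This proves the claim.

Now let $s\ne2$ and $\gamma>0$, and choose $r_0$ with $\kappa_{r_0}>\kappa-\gamma$. For $\xi\in\{\pm1\}^d$, let $g_d(\xi)$ be $g$ evaluated at the fraction of $+1$'s in $\xi$.

Some $g_d$ has degree at least $2r_0$ as a multilinear polynomial. Otherwise, by symmetry, $g$ would agree on each grid $\{0,1/d,\dots,1\}$ with a univariate polynomial of degree less than $2r_0$. On the nested grids with $d=2^j\ge2r_0$ these polynomials would coincide, and $g$ would be a polynomial by continuity.

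Fix such a $d$. Since $g_d$ is symmetric and even, there are an $r$ with $2r_0\le2r\le d$ and a sign $\sigma$ such that

$$\sigma\,\mathbb E[g_d(\xi)\,\xi_0\cdots\xi_{2r-1}]=-4\varphi\quad\text{for some }\varphi>0 .$$

Use the layout of Sect. 3.2 with $d$ blocks and parameter $2^{-s}\varphi$. Draw the first $2r$ blocks from $\mathcal U$ or $\mathcal U_t$, and draw all other symbols from the public coins. Put $\beta=\mathbb Eg_d(\xi)$.

Under $\mathcal U$, concavity gives $\mathbb EH_q^{(s)}\ge\beta$ for $q\le N$, as in Sect. 2.2. Adding or changing a symbol changes the total cost of a class by at most $2^s$. So under $\mathcal U_t$ we have $\mathbb EH^{(s)}_{p_t}\le\beta-3\varphi$. For the same reason, (5) applies to $2^{-s}H^{(s)}_q$. For large $n$, the threshold $\epsilon=\beta-2\varphi$ separates the two cases as before. Lemma 3 gives $RS=\Omega(n^{\kappa_r}/\log n)$.

**Theorem 3.** *Let $s\in[1,\infty)\setminus\{2\}$ and $\gamma>0$. There is a constant $\varphi>0$ such that the $(1,\varphi)$-period problem with $H^{(s)}$ in place of $H$ requires $RS=\Omega(n^{\kappa-\gamma})$ on $\pm1$ time series.*

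## 4 The Factor Two

We now allow multiplicative error. For linear sketches with small constant $\varphi$, we show that the size passes from polylogarithmic to polynomial exactly at $\alpha=2$.

### 4.1 Achieving the Factor Two

Suppose we have estimates $\hat G_p$ of all $G_p$ to within $\varphi/2$. By (4), the least $p$ with $\hat G_p\le2\epsilon+\varphi/2$ satisfies (1) with $\alpha=2$.

For an interval $I\subseteq[n]$ and a lag $\ell$, put

$$c_I(\ell)=\frac1n\,\big|\{y\in I:\ y+\ell\in[n],\ a_y=a_{y+\ell}\}\big| .$$

Write $n=mp+b$ with $b\in[p]$. The residue classes modulo $p$ have length $m$ or $m+1$. Those of length $m$ make up the intervals $J_i=\{ip+b,\dots,(i+1)p-1\}$ for $i\in[m]$. Therefore

$$1-G_p=\sum_{|j|\le m}\Big(\frac{c_{[n]}(jp)}{m+1}+\sum_{i\in[m]}\frac{c_{J_i}(jp)}{m(m+1)}\Big).$$

The coefficients sum to less than 4, so it is enough to know every $c_I(\ell)$ to within $\varphi/8$. An interval is the difference of two prefixes, and every prefix is within $\varphi n/32$ positions of one of $O(1/\varphi)$ fixed prefixes. It thus suffices to estimate $c_I(\ell)$ to within $\varphi/32$ for these fixed prefixes $I$ and all $|\ell|<n$.

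Fix $I$. For each symbol $c$, define $\mathbf u_c\in\{0,1\}^{6n}$ as follows. It has a one at each $y\in I$ with $a_y=c$, and at $2n+y$ for each $y\in[n]$ with $a_y=c$. The cyclic autocorrelations of these vectors at lag $2n+\ell$ sum to $nc_I(\ell)$. In terms of their unitary Fourier transforms $\mathbf U_c$,

$$nc_I(\ell)=\sum_{c,j}|U_{c,j}|^2\cos\frac{2\pi j(2n+\ell)}{6n},\qquad\sum_{c,j}|U_{c,j}|^2=|I|+n\le2n .$$

As in [2, Sect. 3.3], compose the Fourier transform with the $\ell_2$-sampler of [11]. This gives a sketch of size $\operatorname{poly}(\varphi^{-1},\log n)$ that returns $(c,j)$ with probability proportional to $|U_{c,j}|^2$, up to a total variation error that is any desired constant multiple of $\varphi$. Averaging the cosine over $O(\varphi^{-2}\log n)$ samples gives the required accuracy at all lags with high probability.

The sketch is linear in $h(\mathbf a)$. For binary signals, $h(\mathbf a)$ is an affine function of $\mathbf a$.

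**Theorem 4.** *There is a one-pass algorithm using $\operatorname{poly}(\varphi^{-1},\log n)$ space that, with high probability, estimates every $G_p$ to within $\varphi/2$ and solves the $(2,\varphi)$-period problem. It works in the permutation model. For binary signals it is a linear sketch and works in the turnstile model.*

### 4.2 Lower Bound for Smaller Factors

We prove the lower bound for all sketches of the form $\mathbf a\mapsto\sum_yM_y(a_y)$. Here the $M_y$ are maps from $\{\pm1\}$ to an abelian group, chosen at random independently of the input and known to the decoder. This covers linear sketches of $\mathbf a$ or of $h(\mathbf a)$ over any ring. The sketch has *$S$ bits* if, for each choice of the maps, it takes at most $2^S$ values.

The proof uses two distributions of tuples that agree on any three entries. A sketch must then be sensitive to four entries of one tuple in order to tell them apart.

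**Two distributions.** Fix $\alpha\in[1,2)$. Choose $\eta\in(0,1/16]$ with $2(1-\eta)>\alpha$, and put $\lambda=4\eta(1-\eta)$. Since $\beta_d\to1/2$, we can fix $d\ge4$ such that

$$\varphi:=(\lambda\beta_d-\alpha\eta)/10>0 .$$

Define two distributions on $\{\pm1\}^d$.

- In $\mu_0$, repeat a uniform sign $d$ times and flip each copy independently with probability $\eta$.
- In $\mu_1$, with probability $\lambda$ take $d$ independent uniform signs. Otherwise repeat a uniform sign $d$ times.

In both, all moments of odd order vanish, and any two distinct entries have correlation $(1-2\eta)^2=1-\lambda$. So their moments of order at most three agree.

Use the layout of Sect. 3.2 with these $d$ and $\varphi$. To sample from $\mathcal D_b$, choose $t\in[T]$ uniformly, draw the tuples independently from $\mu_b$, and draw all other symbols uniformly. Then let $J=\lceil\varphi N\rceil$. In each block $i$, choose a size uniformly from $[J]$ and a uniform subset $Q_i$ of that size, and overwrite $Q_i$ with fresh uniform signs. Overwriting changes each $H_q$ by at most $\varphi$.

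**The answers differ.** Put $\epsilon=\eta+3\varphi$ and let $n$ be large. Under $\mathcal D_0$, (6) gives $\mathbb EH_{p_t}\le\eta+\varphi$ before overwriting. By (5), the final signal has $H_{p_t}\le\epsilon$ with probability at least $0.99$.

Under $\mathcal D_1$, (6) gives $\mathbb EH_{p_t}\ge\lambda\beta_d-\varphi$ before overwriting. Any other $q\le N$ is not a multiple of $p_t$, so $a_y$ and $a_{y+q}$ are independent uniform signs. The expected number of $y$ with $a_y\ne a_{y+q}$ is then at least $n/4$. Changing one symbol removes at most two of these disagreements, so $\mathbb EH_q\ge1/8\ge\lambda\beta_d$. With probability at least $0.99$, the final signal therefore satisfies

$$H_q>\lambda\beta_d-3\varphi=\alpha\eta+7\varphi\ge\alpha\epsilon+\varphi\qquad\text{for all }q\le N.$$

A sketch for the $(\alpha,\varphi)$-period problem thus distinguishes $\mathcal D_0$ from $\mathcal D_1$ with advantage at least $1/4$. Fix maps $M_y$ for which this holds.

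**The sketch is sensitive to few positions.** For a set $Q$ of positions, let $V_Q=\sum_{y\in Q}M_y(u_y)$, where the $u_y$ are independent uniform signs. For $y$ in block $i$ and outside $Q_i$, define

$$\delta_y=\mathrm{TV}\big(V_{Q_i}+M_y(1),\ V_{Q_i}+M_y(-1)\big).$$

Put $\delta_y=0$ at all other positions, and let $W=\sum_y\delta_y^2$. The next lemma telescopes entropies, as is done in correlation rounding [13].

**Lemma 5.** *Over the choice of the sets $Q_i$, we have $\mathbb EW\le2dS/\varphi$.*

*Proof.* Adding $y$ to $Q_i$ increases the entropy of $V_{Q_i}$ by the mutual information between $u_y$ and $V_{Q_i\cup\{y\}}$. By Pinsker's inequality this is at least $\delta_y^2/2$. Let $e_j$ be the expected entropy of $V_Q$ for a uniform $j$-element subset $Q$ of block $i$. Given $|Q_i|=j$, the block contributes at most $2N(e_{j+1}-e_j)$ to $\mathbb EW$. The average over $j\in[J]$ is $2Ne_J/J$. Since $V_Q$ takes at most $2^S$ values, this is at most $2S/\varphi$. ∎

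**A hybrid argument.** Fix $t$ and the sets $Q_i$, and switch the tuples from $\mu_0$ to $\mu_1$ one at a time. Consider the step for tuple $x$. Let $y_i=x+ip_t$ be its positions and $\xi_i$ its values before overwriting.

Condition on all symbols outside this tuple and the sets $Q_i$. The sketch is then a function of the $d$ variables $V_{Q_i}+M_{y_i}(\xi_i)$, where the second term is omitted if $y_i\in Q_i$. Given $\xi$, these variables are independent, and their joint law has the form

$$\bigotimes_{i\in[d]}(\rho_i+\xi_i\nu_i).$$

Here $\rho_i$ is a probability measure and $\nu_i$ is a signed measure with $\|\nu_i\|_1=\delta_{y_i}$. Expand the product and average over $\xi$. The terms with at most three factors $\nu_i$ are the same under $\mu_0$ and $\mu_1$. So the step changes the law of the sketch, in total variation, by at most

$$\sum_{I\subseteq[d],\,|I|\ge4}\ \prod_{i\in I}\delta_{y_i}\ \le\ 2^d\sum_{i<j}\delta_{y_i}^2\delta_{y_j}^2 .$$

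The pair $(y_i,y_j)$ determines the blocks $i$ and $j$, and hence $t$ and $x$. Summing over $x$ and averaging over $t$, the total change is at most $2^dW^2/T$.

By Lemma 5 and Markov's inequality, $W\le40dS/\varphi$ with probability at least $0.95$. Hence

$$\frac14\le0.05+\frac{2^d(40dS/\varphi)^2}T .$$

The constants $d$ and $\varphi$ depend only on $\alpha$, and $T=\Omega(n)$.

**Theorem 5.** *For every $\alpha\in[1,2)$ there is a constant $\varphi>0$ such that every linear sketch for the $(\alpha,\varphi)$-period problem on binary signals has $\Omega(\sqrt n)$ bits. The implied constant depends on $\alpha$.*

## 5 Conclusion

For binary signals with partial repetitions, Fourier sampling finds the noisy period in $\ell_2$, and in Hamming distance up to a factor 2. We have shown that, for small constant additive error, no polylogarithmic linear sketch achieves a smaller factor or gives a purely additive guarantee for another finite $\ell_s$ norm. For the Hamming distance without multiplicative error, storing the signal on translates of a Kakeya set attains the best limiting exponent among all streaming algorithms with $n^{o(1)}$ passes.

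Two questions remain. Theorem 5 is proved only for sketches, and we do not know whether a time-series or multi-pass algorithm can beat the factor 2 in small space. Also, our bounds determine the exponent only as $\varphi\to0$. It would be interesting to find it for a fixed $\varphi$, or for a fixed $\alpha$ strictly between 1 and 2.
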